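\documentclass[letter, 10pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amsfonts,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\epsilon}
\newcommand{\hP}{\hat{P}}
\newcommand{\dhP}{\dot{\hat{P}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for a Plenoptic Observer Under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of O'Brien, Trumpf, Ila and Mahony for an observer that reconstructs a convex scene from light-field measurements. The original proof treats a monotonicity property of projections as a consequence of convexity. We show that this property can fail, and that the theorem as printed is false for an elongated ellipsoid. With the property added to the original assumptions, we prove convergence from one bound on the error gradient and one differential inequality. We verify the property for spheres when the aperture is at most the minimum working depth, and for $C^1$ convex scenes when the camera keeps a fixed distance from the scene and the aperture is small enough.
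\end{abstract}

\section{Introduction} \label{sec:intro}

\PARstart{S}{cene} reconstruction from a moving camera can be posed as a problem of observer design, in which an estimate of a surface is corrected continuously as images arrive. Plenoptic cameras suit this approach because they record many rays through each point in view. Disagreement among the colours of these rays indicates that the point is not on the surface.

Dense depth observers for a monocular camera inside a convex scene are analysed in \cite{Zarrouati}. In \cite{OBrien}, O'Brien, Trumpf, Ila and Mahony introduce a plenoptic observer that moves each point estimate along its line of sight, down the gradient of a photometric error. Light-field observers are also the subject of the thesis \cite{Thesis}. The main result of \cite{OBrien}, Theorem~3, states that under four assumptions an estimate starting between the scene and a ball containing the camera converges to a point of the scene. Its proof tracks nested cones through fifteen propositions and two lemmas. We know of no shorter proof, and all our comparisons are with that one.

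Two steps of that proof need repair. First, the proof of \cite[Lemma~9]{OBrien} asserts that, on a convex scene, the projection of a lens point through an estimate approaches the true scene point monotonically as the estimate does. This is not true of every convex scene. Second, a strictly negative gradient is inferred from strict monotonicity of the error, although a strictly monotone function may have critical points.

In this paper, we show that the first gap cannot be closed: the theorem is false under its four printed assumptions. We therefore state the asserted projection property as a fifth assumption, and give a short proof of the full conclusion from these five. The second gap is closed with no further hypothesis, by comparing an increase in depth with a decrease in aperture. All of the cone geometry is replaced by one observation: the length of the tangent from the estimate to the camera's ball grows at least as fast as the estimate moves.

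Several ingredients have precedents. Writing the error as an integral over the lens, and excluding a false limit by a lower bound on speed, both come from \cite{OBrien}. Bounding length by a monotone quantity is familiar for sequences that are Fej\'er monotone with respect to a ball \cite[Ch.~5]{BC}, and for self-contracted curves \cite{MP,DDDL}. Differentiation with respect to aperture is used for range estimation in \cite{FS}. Our proofs do not invoke any result of these works.

Sections \ref{sec:problem} and \ref{sec:observer} recall the model and the observer. Section \ref{sec:theory} states the theorem. Section \ref{sec:examples} gives scenes for which the fifth assumption holds, followed by the counterexample. The convergence proof is in the appendix and is independent of Section \ref{sec:examples}.

\section{Problem Formulation} \label{sec:problem}

This section collects the parts of the model of \cite{OBrien} that the observer depends on. Points are expressed in a fixed frame, while distances and depths are measured from the optical centre.

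\subsection{Light-Field Cameras}

A pose $X$ determines the optical centre $\x$ and the unit principal axis $\nu$. The focus lens has focal length $F$ and aperture $A$. It occupies the disc $\x+U$, where
\[
U=\{u\in\R^3 : u\cdot\nu=0,\ \|u\|\le A\}.
\]
The lenslets lie in the pupilar plane, at distance $D$ behind the lens. Those used for updates form a bounded, convex, relatively open set $\Lambda^*$. The lenslet $\ell$ looks in the direction $\eta(\ell)=(\x-\ell)/\|\x-\ell\|$. Since $\Lambda^*$ is bounded,
\[
\mu:=\inf_{\ell\in\Lambda^*}\eta(\ell)\cdot\nu>0 .
\]
A point is \emph{in view} if it equals $\x+s\eta(\ell)$ for some $s>0$ and $\ell\in\Lambda^*$.

\subsection{Scenes}

The camera, including its lens, lies in an open set $\Sigma\subset\R^3$ called the environment. The scene is $\Omega=\partial\Sigma$. Every ray leaving $P\in\Omega$ has colour $\beta(P)\in[0,1]^3$. The map $\beta$ is taken to be smooth in \cite{OBrien}, but continuity suffices here. Throughout, $\Sigma$ is bounded and convex, see Assumption \ref{as:convex}.

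\subsection{Projection Model}

For $p\in\Sigma$ and $d\ne0$, the ray from $p$ in direction $d$ meets $\Omega$ in exactly one point $H(p,d)$. The map $H$ is continuous. Indeed, $\Omega$ is compact, and if $(p_n,d_n)\to(p,d)$ then every accumulation point of $H(p_n,d_n)$ lies both on $\Omega$ and on the limiting ray.

Fix a pose and a direction $\eta=\eta(\ell)$. The true scene point is $P=H(\x,\eta)=\x+\Delta\eta$. Looking from the lens point $\x+u$ through the estimate $\hP=\x+s\eta$, one sees
\[
Y(s,u):=H(\x+u,\,s\eta-u).
\]
Note that $Y(s,0)=Y(\Delta,u)=P$, and that
\begin{equation} \label{eq:Y}
Y(s,u)=H(\hP,\,s\eta-u)\quad\text{if }\hP\in\Sigma .
\end{equation}

\subsection{Photometric Errors}

The squared colour difference between this ray and the central ray is
\[
g(s,u):=\|\beta(Y(s,u))-\beta(P)\|^2 .
\]
In camera coordinates, let $\hat Q$ be the thin-lens image of $\hP$ and put $\hat Q^z=\hat Q\cdot\nu$. After refraction, the ray reaches the lenslet $\ell'=u+(D/\hat Q^z)(u-\hat Q)$. The error in \cite[eq.~(4)]{OBrien} is the integral of the squared colour difference over these $\ell'$, multiplied by $(1+D/\hat Q^z)^{-2}$. This factor cancels the Jacobian of $u\mapsto\ell'$, so the error is
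\begin{equation} \label{eq:error}
\eps(s)=\int_U g(s,u)\,du .
\end{equation}
We use \eqref{eq:error} for all $s>0$, including the isolated depths at which the substitution degenerates. The dependence of $\eps$ on the pose and the lenslet is left implicit.

\section{Observer Dynamics} \label{sec:observer}

Let the camera have pose $X_t$ at time $t\ge0$. The observer of \cite{OBrien} is $\dhP_t=v_t(\hP_t)$, where
\begin{equation} \label{eq:observer}
v_t(\hP)=\begin{cases}
-\eps'(s)\,\eta, & \hP=\x_t+s\eta\text{ is in view},\\
0, & \text{otherwise}.
\end{cases}
\end{equation}
We keep the standing conventions of that paper: the derivative in \eqref{eq:observer} exists, and the observer has unique absolutely continuous solutions. These conventions are understood away from the optical centre, where there is no line of sight.

\section{Theoretical Results} \label{sec:theory}

The minimum working depth in \cite{OBrien} is
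\[
\Delta_{\min}=\mu^{-1}\max\Big(F,\frac{DF}{F-D}\Big),
\]
and the first four assumptions below are the ones made there.

\begin{assumption} \label{as:ball}
The pose $X_t$ is continuous. Some open ball $\B\subset\Sigma$ centred at $0$ contains, at every time, both $\x_t$ and all points $Q$ in view with $(Q-\x_t)\cdot\nu_t\le\Delta_{\min}$.
\end{assumption}

In particular, a point in view outside $\B$ has $s>\Delta_{\min}$.

\begin{assumption} \label{as:colour}
For $P,y_1,y_2\in\Omega$, the inequality $\|y_1-P\|>\|y_2-P\|$ implies $\|\beta(y_1)-\beta(P)\|>\|\beta(y_2)-\beta(P)\|$.
\end{assumption}

Taking $y_2=P$ shows that $\beta$ is injective.

\begin{assumption} \label{as:convex}
The surface $\Omega$ is convex, with $\Sigma$ as its inside.
\end{assumption}

Boundedness of the scene is used tacitly in \cite{OBrien}, and is no additional restriction.\footnote{An unbounded scene contains distinct points $y_0,y_1,\dots$ with $\|y_{n+1}-y_0\|>2\|y_n-y_0\|$. For $k>n\ge1$, Assumption \ref{as:colour} gives $\|\beta(y_k)-\beta(y_n)\|>\|\beta(y_n)-\beta(y_0)\|\ge\|\beta(y_1)-\beta(y_0)\|>0$. This contradicts compactness of $[0,1]^3$.}

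\begin{assumption} \label{as:persist}
For some $\rho,\Delta t>0$, there are arbitrarily late time intervals of length $\Delta t$ throughout which the closed ball of radius $\rho$ about $\hP_t$ is in view.
\end{assumption}

We use only the consequence that the set $T$ of times at which $\hP_t$ is in view has infinite measure.

\begin{assumption} \label{as:proj}
Whenever $\x_t+s\eta\in\Sigma\setminus\cl(\B)$ is in view and $u\in U\setminus\{0\}$, the function $\sigma\mapsto\|Y(\sigma,u)-P\|$ is strictly decreasing on $[s,\Delta]$.
\end{assumption}

This is the property that the proof of \cite[Lemma~9]{OBrien} invokes without argument, restricted to estimates in front of the scene.

\begin{theorem} \label{thm:main}
Under Assumptions \ref{as:ball}--\ref{as:proj}, a trajectory of the observer with $\hP_0\in\Sigma\setminus\cl(\B)$ has finite length and converges to a point of $\Omega$.
\end{theorem}

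The proof is given in the appendix.

\section{Examples} \label{sec:examples}

\subsection{Scenes With Monotone Projections}

In the following two cases, Theorem \ref{thm:main} gives the statement of \cite{OBrien} as printed. The first concerns the scene shape simulated there.

\begin{proposition} \label{prop:good}
Under Assumptions \ref{as:ball} and \ref{as:convex}, each of the following conditions implies Assumption \ref{as:proj}.
\begin{itemize}
\item[(a)] $\Omega$ is a sphere and $A\le\Delta_{\min}$.
\item[(b)] $\Omega$ is $C^1$, $\cl(\B)\subset\Sigma$, and $A$ is below a positive constant depending only on $\Omega$, $\B$ and $\Delta_{\min}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\Pi$ be the plane through $\x$ spanned by $\eta$ and $u$. For $\sigma\in[s,\Delta]$, the point $y(\sigma)=Y(\sigma,u)$ moves injectively along an arc of $\Omega\cap\Pi$ ending at $P$.

(a) The arc is cut out by the angle at $\hP$ between $\eta$ and $s\eta-u$. This angle is acute because $s>A$. An angle with vertex inside a circle is at least half the arc it intercepts, so the arc is less than a semicircle. The distance to its endpoint $P$ is therefore strictly decreasing.

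(b) We have $y(\sigma)=H(\x+u,\eta-u/\sigma)$ with $\sigma>\Delta_{\min}$. By uniform continuity of $H$ on compact sets, the diameter of the arc tends to zero with $A$, uniformly in $\x$, $\eta$, $s$ and $u$. The outward unit normal $n$ at $y\in\Omega\cap\Pi$ satisfies $n\cdot(y-\x)\ge\dist(\B,\Omega)>0$, so $\Pi$ meets $\Omega$ at an angle bounded away from zero. Hence, for small $A$, all tangent lines of the arc make an angle less than $\pi/4$ with the one at $P$.

By the implicit function theorem, $y(\sigma)=\x+u+\tau(\sigma)(\sigma\eta-u)$ with $\tau>0$ of class $C^1$. Thus $y'$ is continuous and nowhere zero, and so any two of its values have positive inner product. For $\sigma<\Delta$ this gives
\[
\frac{d}{d\sigma}\|y(\sigma)-P\|^2=-2\int_\sigma^\Delta y'(\sigma)\cdot y'(\xi)\,d\xi<0 .
\]
\end{proof}

\subsection{A Convex Scene With a False Minimum}

When the camera looks almost along the axis of a long ellipsoid, a few rays through the estimate reach the distant tip and contribute a large error. The proportion of such rays can increase as the estimate approaches the scene.

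\begin{proposition} \label{prop:bad}
There are an ellipsoidal scene, an affine colour map and a camera trajectory satisfying Assumptions \ref{as:ball}--\ref{as:persist} for which an estimate starting in $\Sigma\setminus\cl(\B)$ remains in a compact subset of $\Sigma$. This is so whether Assumption \ref{as:persist} is required of that estimate alone or of all estimates.
\end{proposition}
\begin{proof}
For large $L$, let
\begin{align*}
\Sigma&=\{(y,z)\in\R^2\times\R:\|y\|^2+z^2/L^2<1\},\\
\beta(Y)&=Y/(2L)+(\tfrac12,\tfrac12,\tfrac12).
\end{align*}
Take $A=F=1/100$, $D=1/50$, a circular field of view of half-angle $\pi/4$, and $\B$ of radius $1/4$. Assumptions \ref{as:ball}--\ref{as:convex} hold for every continuous motion with $\|\x_t\|\le1/8$.

\emph{The error.} Call the pose with $\x=0$ and $\nu=(0,0,1)$ the home pose. Put $m=(A/\log L,0)\in\R^2$ and consider the estimates $h(m,1)$ with $h\in[\frac12,2]$. For large $L$ these are in view and lie in $\Sigma\setminus\cl(\B)$.

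Regard $u$ as a vector in $\R^2$. The ray from $(u,0)$ through the estimate consists of the points $(u+zw,z)$, where $w=m-u/h$. It meets $\Omega$ when $\|(u,0)+z(w,1/L)\|=1$. By the triangle inequality, the height $z$ of the point of contact satisfies
\[
1-A\le zq\le1+A,\qquad q:=(\|w\|^2+L^{-2})^{1/2}.
\]
The height of $P$ is $z_P=(\|m\|^2+L^{-2})^{-1/2}\sim A^{-1}\log L$ as $L\to\infty$.

Write $\langle\cdot\rangle$ for the average over $u\in U$. The variable $w$ ranges over a disc of radius $A/h$ whose centre $m$ tends to $0$. Over a centred disc of fixed radius $k$,
\[
\int q^{-1}dw\to2\pi k,\qquad \int q^{-2}dw=\pi\log(1+k^2L^2).
\]
Comparison with slightly smaller and larger centred discs gives
\[
\langle q^{-1}\rangle\to 2h/A,\qquad \langle q^{-2}\rangle\sim 2h^2A^{-2}\log L .
\]
Since $\beta$ is a similarity, the quantity
\[
f(h):=\frac{A^2}{2\log L}\Big(\big\langle\|Y-P\|^2\big\rangle-z_P^2\Big)
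\]
is an increasing affine function of $\eps$, with coefficients independent of $h$. Moreover, $\|Y-P\|^2$ differs from $(z-z_P)^2$ by at most $4$. For fixed $h$, it follows that
\begin{align*}
f(h)&\ge(1-A)^2h^2-2(1+A)h-o(1),\\
f(h)&\le(1+A)^2h^2-2(1-A)h+o(1).
\end{align*}
We may therefore fix $L$ so large that
\begin{equation} \label{eq:well}
f(\tfrac12)>-0.8,\qquad f(1)<-0.9,\qquad f(2)>-0.2 .
\end{equation}

\emph{A resting camera.} Keep the camera at home and start the estimate at $h=1$. It follows a smooth scalar gradient flow along its ray, so $f$ does not increase. By \eqref{eq:well}, $h$ stays in $(\frac12,2)$. This estimate satisfies Assumption \ref{as:persist} and stays away from $\Omega$.

\emph{A camera that views every estimate.} For this scene, $H(p,d)$ is smooth and homogeneous of degree zero in $d$. Hence $|\partial_s g|\le C/\|s\eta-u\|$ for a constant $C$ and all poses with $\|\x\|\le1/8$. Integration over $U$ bounds the speed of every estimate by $M=2\pi AC$.

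Take the two points of the line $\R(m,1)$ at distance $1/8$ from $0$. At each, choose finitely many orientations so that every direction is within $\pi/8$ of a principal axis. Any point of $\R^3$ is at least $1/8$ away from one of the two positions. Since $\frac18\sin\frac\pi8>2\rho$ for $\rho=1/50$, the closed $2\rho$-ball about the point is in view from one of these poses.

Let a \emph{tour} leave home, pause at each chosen pose and return, with the optical centre always on $\R(m,1)$. We build it from uniform rotations about the optical centre and translations along the principal axis. During a rotation each estimate keeps its line of sight, and during a translation it crosses the edge of the field of view at most once. Solutions are thus unique away from the optical centre.

By \eqref{eq:well}, there are closed intervals $I_-\subset(\frac12,1)$ and $I_+\subset(1,2)$ of positive length on which $f'<0$ and $f'>0$, respectively. Let $J\ni1$ be the closed interval between them. Run the tour in a time $\tau$ with
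\[
M\tau<\min(\rho,|I_-|,|I_+|).
\]
Then the closed $\rho$-ball about any estimate is in view throughout one of the pauses. An estimate $h(m,1)$ with $h\in J$ stays on its line, with $h\in I_-\cup J\cup I_+$. A rest at home of sufficient fixed length returns it to $J$. Alternating tours and rests therefore gives Assumption \ref{as:persist} for all estimates, while the one starting at $h=1$ keeps $h\in(\frac12,2)$.
\end{proof}

\section{Conclusion}

Convexity of the scene and monotonicity of its colours do not exclude false minima of the photometric error, so Theorem~3 and Lemma~9 of \cite{OBrien} need a further hypothesis. Once the projection property used in the original proof is assumed, convergence follows from a gradient bound and a length bound. We do not claim that this property is necessary. It remains open to describe exactly which convex scenes and colour maps are free of false critical points.

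\appendices
\section{Proof of Convergence} \label{sec:proof}

Assumptions \ref{as:ball}--\ref{as:proj} are in force throughout.

\subsection{Error Function}

We first show that moving an estimate forward by a small factor reduces the error at least as much as contracting the lens points by that factor.

\begin{lemma} \label{lem:descent}
For every compact $K\subset\Sigma\setminus\cl(\B)$ there is a $c>0$ such that $-\eps'(s)\ge c$ whenever $\hP=\x_t+s\eta\in K$ is in view.
\end{lemma}
\begin{proof}
Let $u\in U\setminus\{0\}$ and $0<r<1$. By \eqref{eq:Y}, there is an $a>0$ such that
\begin{align*}
Y(s,ru)&=\x+s\eta+a(s\eta-ru)\\
&=\x+u+(1+ar)(s'\eta-u),
\end{align*}
where $s'=s(1+a)/(1+ar)\in(s,s/r)$. Thus $Y(s,ru)=Y(s',u)$. Also $s'<\Delta$, because $\x+s'\eta$ lies strictly between $\x+u\in\Sigma$ and a point of $\Omega$. Assumptions \ref{as:proj} and \ref{as:colour} now give
\begin{align}
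g(s,ru)&\le g(s,u), \label{eq:radial}\\
g(s/r,u)&\le g(s,ru)\quad\text{if }s/r<\Delta. \label{eq:scale}
\end{align}
Integrating \eqref{eq:scale} over $U$ yields
\[
\eps(s/r)\le r^{-2}\int_{rU}g(s,u)\,du ,
\]
with equality at $r=1$. Compare the left derivatives at $r=1$, using polar coordinates on the right. With $\bar u=Au/\|u\|$, the result is
\[
-\eps'(s)\ \ge\ \kappa:=\frac2s\int_U\big(g(s,\bar u)-g(s,u)\big)\,du .
\]

The pairs $(X_t,\hP)$ with $\hP\in K$ in view have compact closure. On this closure $s\ge\dist(K,\B)>0$ and $\eta\cdot\nu\ge\mu$, so $s\eta-u\ne0$. Hence \eqref{eq:Y} defines $g$ and $\kappa$ continuously there, and \eqref{eq:radial} persists. The integrand of $\kappa$ is therefore nonnegative. As $u\to0$ along a radius it tends to $g(s,\bar u)$. This limit is positive, since distinct rays from $\hP\in\Sigma$ meet $\Omega$ at distinct points and $\beta$ is injective. So $\kappa$ is continuous and positive on a compact set, and we take $c$ to be its minimum.
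\end{proof}

\subsection{Point Trajectories and Their Limits}

We now prove Theorem \ref{thm:main}.

\begin{proof}
Since $\eps\ge0$ and $\eps(\Delta)=0$, the field $v_t$ vanishes on $\Omega$. By uniqueness, a trajectory that reaches $\Omega$ stops there, and the conclusion holds. Suppose then that $\hP_t\in\Sigma$ for all $t$.

Let $b$ be the radius of $\B$. For as long as $\hP_t\notin\cl(\B)$, put
\[
V_t:=\sqrt{\|\hP_t\|^2-b^2}.
\]
If $\hP_t=\x_t+s\eta$ is in view, then $\dhP_t=\|\dhP_t\|\eta$ by Lemma \ref{lem:descent}. Expanding $\|\hP_t-s\eta\|^2<b^2$ gives
\[
2s\,\hP_t\cdot\eta>V_t^2+s^2\ge2sV_t .
\]
If $\hP_t$ is not in view, then $\dhP_t=0$. Thus, for almost every $t$,
\begin{equation} \label{eq:length}
\dot V_t=\frac{\hP_t\cdot\dhP_t}{V_t}\ \ge\ \|\dhP_t\| .
\end{equation}
In particular $\|\hP_t\|$ never decreases, so the estimate never reaches $\cl(\B)$. As $\Sigma$ is bounded, \eqref{eq:length} gives
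\[
\int_0^\infty\|\dhP_t\|\,dt\le\sup_t V_t<\infty .
\]
Hence $\hP_t$ converges to some $Q\in\cl(\Sigma)\setminus\cl(\B)$.

If $Q\in\Sigma$, then the trajectory together with $Q$ is a compact subset of $\Sigma\setminus\cl(\B)$. Lemma \ref{lem:descent} gives $\|\dhP_t\|\ge c>0$ for almost every $t\in T$. Since $T$ has infinite measure, this contradicts finite length. Therefore $Q\in\Omega$.
\end{proof}

Assumption \ref{as:proj} enters this argument only through Lemma \ref{lem:descent}. The same proof applies under any other hypothesis that supplies the lemma's gradient bound.

\begin{thebibliography}{9}

\bibitem{Zarrouati}
N.~Zarrouati, E.~Aldea, and P.~Rouchon, ``SO(3)-invariant asymptotic observers for dense depth field estimation based on visual data and known camera motion,'' arXiv:1103.2539, 2011.

\bibitem{OBrien}
S.~G.~P. O'Brien, J.~Trumpf, V.~Ila, and R.~Mahony, ``A geometric observer for scene reconstruction using plenoptic cameras,'' in \emph{Proc. 57th IEEE Conference on Decision and Control}, 2018, pp.~557--564. Numbering follows arXiv:1809.07931.

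\bibitem{Thesis}
S.~O'Brien, ``Observers for scene reconstruction using light-field measurements,'' Ph.D. dissertation, Australian National University, 2021.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{MP}
P.~Manselli and C.~Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geometriae Dedicata}, vol.~38, pp.~211--227, 1991.

\bibitem{DDDL}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant, ``Rectifiability of self-contracted curves in the Euclidean space and applications,'' arXiv:1211.3227, 2012.

\bibitem{FS}
H.~Farid and E.~P. Simoncelli, ``Range estimation by optical differentiation,'' \emph{Journal of the Optical Society of America A}, vol.~15, no.~7, pp.~1777--1786, 1998.

\end{thebibliography}

\end{document}
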